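\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pa}{\mathcal{P}}

\title[Brownian approximation of an integrated periodogram]{Brownian approximation of an integrated periodogram: the optimal exponent and its asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The law of an integrated periodogram of a Gaussian sequence is unchanged when the spectral density $|\lambda|^{-\alpha}$ and the weight $|\lambda|^{-\beta}$ are exchanged. We show that the rate of Gaussian approximation loses this symmetry when the sample sizes from $n$ to $2n$ are considered jointly. For $-1<\alpha,\beta<1$ and $d=\alpha+\beta<\frac12$, the optimal exponent in the Wasserstein distance for the maximum norm is $\min\{\frac12,(1-2d)/\max(1,-2\alpha)\}$. The proof transports the Haar coefficients of the trajectory to Gaussian variables, each at its own speed, which leaves (i) a covariance estimate and (ii) a contraction estimate. As an application, the Whittle estimator is approximated almost surely by a rescaled Brownian motion, up to $n^{-1+\eta}$.
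\end{abstract}

\maketitle

\section{Introduction}
Consider a real stationary Gaussian sequence $(X_t)_{t\in\mathbb Z}$ with mean zero and spectral density $f$, and an even real weight $g$. The periodogram and its centered integral are
\[
I_n(\lambda)=\frac1{2\pi n}\Big|\sum_{t=1}^nX_te^{\ii t\lambda}\Big|^2,\qquad
F_n=\sqrt n\int_{-\pi}^{\pi}g(\lambda)\big(I_n(\lambda)-\E I_n(\lambda)\big)\dd\lambda .
\]
In terms of $\gamma_k=\frac1{2\pi}\int_{-\pi}^\pi g(\lambda)e^{\ii k\lambda}\dd\lambda$, we have
\[
S_n:=\sqrt n\,F_n=\sum_{s,t=1}^n\gamma_{t-s}\big(X_sX_t-\E[X_sX_t]\big).
\]

Suppose that $f$ and $g$ behave like $|\lambda|^{-\alpha}$ and $|\lambda|^{-\beta}$ at the origin. If $d=\alpha+\beta<\frac12$, then $F_n$ is asymptotically normal; see Fox and Taqqu \cite{FT} and Giraitis and Surgailis \cite{GS}. Ben Hariz, Bui and Esstafa \cite{BBE} give the bound $n^{d-1/2+\eta}$ for the Wasserstein distance to the limit, with a range of parameters that includes anti-persistent sequences and strongly singular weights. This bound involves only the sum $d$. A symmetric bound is to be expected: the law of $F_n$ depends only on the spectrum of a product of two Toeplitz matrices, so for $g\ge0$ it is invariant under the exchange of $f$ and $g$.

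Since the statistic is not standardized in \cite{BBE}, that bound compares every $S_n$ with a marginal of one and the same Brownian motion. We ask how well these couplings can be realized simultaneously, and whether the answer is still a function of $d$. Functional limit theorems for $S_n$ are known \cite{GT,BGT}. Horv\'ath and Shao \cite{HS} obtained strong approximations, also for linear processes, with an error $n^{1/2-\varepsilon}$ for some $\varepsilon>0$. To our knowledge, the optimal rate has not been studied.

Our main result determines the optimal exponent for all $(\alpha,\beta)$. It is not symmetric, and the trajectory can converge polynomially more slowly than each of its marginals. The coupling combines the dyadic scheme of Koml\'os, Major and Tusn\'ady \cite{KMT} with a weighted version of an argument of Ledoux, Nourdin and Peccati \cite{LNP}, who bound transport distances by Stein kernels along the Ornstein--Uhlenbeck flow. The use of Stein's method for strong embeddings is due to Chatterjee \cite{Ch}; see also \cite{YA}.

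\section{Model setting and main result}
We normalize $f$ by $\E[X_0X_k]=\int_{-\pi}^\pi e^{\ii k\lambda}f(\lambda)\dd\lambda$, and fix
\[
-1<\alpha,\beta<1,\qquad d=\alpha+\beta<\tfrac12 .
\]
The functions $f,g$ are even and locally Lipschitz on $[-\pi,\pi]\setminus\{0\}$, and for every $\eta>0$,
\begin{equation}\label{A}
f(\lambda)+|\lambda f'(\lambda)|\le C_\eta|\lambda|^{-\alpha-\eta},\qquad
|g(\lambda)|+|\lambda g'(\lambda)|\le C_\eta|\lambda|^{-\beta-\eta}.
\end{equation}
The weight may change sign. Where stated, we also assume that for every $\eta>0$,
\begin{equation}\label{B}
f(\lambda)\ge c_\eta|\lambda|^{-\alpha+\eta},\qquad g(\lambda)\ge c_\eta|\lambda|^{-\beta+\eta}.
\end{equation}
The regular variation and local smoothness hypotheses of \cite{BBE} imply both conditions. Put $\sigma_0^2=4\pi\int_{-\pi}^\pi f^2g^2\dd\lambda$, assumed nonzero, and
\[
\D_n=\inf\ \E\max_{n\le m\le2n}\Big|F_m-\sigma_0\frac{B_m}{\sqrt m}\Big|,
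\]
where the infimum runs over all couplings of $X$ with a standard Brownian motion $B$. This is a $1$-Wasserstein distance for the maximum norm. We write $d_W$ for the $1$-Wasserstein distance on $\mathbb R$, and $a_+=\max(a,0)$.

\begin{theorem}\label{main}
Assume \eqref{A}, and let
\[
\rho=\min\Big\{\frac12,\ \frac{1-2d}{\max(1,-2\alpha)}\Big\}.
\]
Then $\D_n\le C_\eta n^{-\rho+\eta}$ for every $\eta>0$.

The exponent is optimal for every $(\alpha,\beta)$. More precisely, $\D_n\ge c_\eta n^{-\rho-\eta}$ for every $\eta>0$ and all large $n$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\rho=\frac12$;
\item[(ii)] $\rho<\frac12$, $\alpha\le-\frac12$, and \eqref{B} holds;
\item[(iii)] $\rho<\frac12$, $\alpha>-\frac12$, $f=\pi^{-1}\operatorname{Re}(1-e^{\ii\lambda})^{-\alpha}$ and $g=2\operatorname{Re}(1-e^{\ii\lambda})^{-\beta}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{as}
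Assume \eqref{A} and the first inequality in \eqref{B}. On an extension of the probability space there is a Brownian motion $B$ such that, almost surely,
\[
S_n=\sigma_0B_n+O(n^{d_++\eta})\qquad\text{for every }\eta>0 .
\]
\end{corollary}

For example, $f=|\lambda|^{0.7}$ and $g=|\lambda|^{-0.95}$ give $\D_n=n^{-5/14+o(1)}$. Exchanging $f$ and $g$ gives $\D_n=n^{-1/2+o(1)}$, although the law of every $F_m$ stays the same. The proof of (ii) identifies the cause. Over $k$ steps, $S$ moves by a random multiple of $X_{n+1}+\dots+X_{n+k}$, plus a term of variance about $k$ at most. The multiplier has variance about $n^{\alpha+2\beta-1}$, so $S$ follows the anti-persistent partial sums of $X$ as long as $k\ll n^{1-2\rho}$.

For $d>0$ we have $\rho>\frac12-d$, so the bound for the whole window is smaller than the bound of \cite{BBE} for one sample size. For $d\le0$, the corollary lowers the error of \cite{HS} to $n^\eta$ in our Gaussian setting. Sharp strong approximations for stationary sums under dependence conditions are found in \cite{BLW,Sharp}, and Haar coordinates are used in \cite{BK,Sharp}. Here the increments of $S$ are not stationary, and in case (ii) their variances are unbounded.

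We do not determine the subpolynomial factors. In the range (iii), the lower bound is proved for one pair $(f,g)$ for each $(\alpha,\beta)$. For $d>0$, we do not claim that the almost sure rate is optimal.

\section{Application to the Whittle estimator}
We take the one-parameter model of \cite[Section 3]{BBE} and also allow anti-persistence.

\begin{proposition}
Let $f_\theta(\lambda)=|\lambda|^{-\theta}L(\lambda)$ for $\theta\in[a,b]\subset(-1,1)$. Suppose that $f=f_\alpha$ with $a<\alpha<b$, and that $f$ satisfies its parts of \eqref{A} and \eqref{B}. Let $\widehat\alpha_n$ minimize
\[
Q_n(\theta)=\frac1{2\pi}\int_{-\pi}^\pi\Big(\log f_\theta+\frac{I_n}{f_\theta}\Big)\dd\lambda
\]
over $[a,b]$, and let $\kappa=\frac1{2\pi}\int_{-\pi}^\pi\log^2|\lambda|\dd\lambda$. There is a Brownian motion $B$ such that, almost surely,
\[
n(\widehat\alpha_n-\alpha)=\sqrt{2/\kappa}\,B_n+O(n^\eta)\qquad\text{for every }\eta>0 .
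\]
\end{proposition}

\begin{proof}
The function $\E I_n$ is a Fej\'er mean of $f$. For any weight satisfying \eqref{A} with $d\ge0$, Lemma~\ref{smooth} therefore gives $\int g(\E I_n-f)\dd\lambda=O(n^{d-1+\eta})$. The weights $\log^j|\lambda|/(2\pi f)$, $j=1,2$, satisfy \eqref{A} with $d=0$. By Corollary~\ref{as}, almost surely,
\[
nQ_n'(\alpha)=-\sqrt{2\kappa}\,B_n+O(n^\eta),\qquad Q_n''(\alpha)=\kappa+O(n^{\eta-1/2}).
\]
For small $\delta$ and $|\theta-\alpha|\le\delta$, we have $|Q_n'''(\theta)|\le C\int|\lambda|^{-2\delta}f^{-1}I_n\dd\lambda$. The same two results, with $d=2\delta$, show that this is almost surely bounded.

Taylor's formula now shows that $Q_n'(\alpha+h)$ has the sign of $h=\pm n^{2\eta-1/2}$ for small $\eta$ and large $n$. Since $Q_n$ is convex, $|\widehat\alpha_n-\alpha|\le n^{2\eta-1/2}$ and $Q_n'(\widehat\alpha_n)=0$. Expanding the last identity gives $Q_n'(\alpha)+\kappa(\widehat\alpha_n-\alpha)=O(n^{4\eta-1})$.
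\end{proof}

\section{Proof of the main result}
\subsection*{Proof strategy}
We write the increments of $S$ as products of two Gaussian variables and integrate by parts in the factor with the weaker memory. This gives a Stein kernel. Its mean is estimated in Section~\ref{s:cov} and its fluctuations in Section~\ref{s:con}. Lemma~\ref{couple} then provides the coupling.

From now on, $A\lesssim A'$ means that $A\le C_\eta n^\eta A'$ for every $\eta>0$. Convolutions on the circle, and integrals written without a differential, use the measure $\mathrm d\lambda/2\pi$. We read $|\lambda|$ as the distance to $2\pi\mathbb Z$. The letters $I,J$ denote intervals of integers, and for $|I|\le n$ we put
\[
x=x(\lambda)=|\lambda|+1/n,\qquad z=z(\lambda)=|\lambda|+1/|I| .
\]
For $c\in\ell^2(\mathbb Z)$, let $\widehat c(\lambda)=\sum_tc_te^{\ii t\lambda}$ and $\|c\|_\tau^2=\int x^{2\tau}|\widehat c|^2$. Then
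\[
|\langle c,c'\rangle|\le\|c\|_\tau\|c'\|_{-\tau},\qquad \|c\|_{\tau'}\le n^{\tau-\tau'}\|c\|_\tau\quad(\tau'\le\tau).
\]
A function $a$ on the circle acts on sequences by $\widehat{ac}=a\widehat c$, while a sequence $\psi$ acts by pointwise multiplication. We say that $a$ has \emph{order} $\mu$ if $|a|+x|a'|\lesssim x^{-\mu}$. In that case $\|ac\|_\tau\lesssim\|c\|_{\tau-\mu}$, and orders add under products. Finally, $P_+$ and $P_-$ are the restrictions to $t\ge1$ and $t\le0$, $\delta_s$ is the unit sequence at $s$, and $e_\lambda=(e^{\ii t\lambda})_t$.

If $(1-2d)/\max(1,-2\alpha)>\frac12$, we increase $\beta$ until equality holds. The new value is $\frac14-\alpha$ for $\alpha\ge-\frac12$ and $\frac{1-\alpha}2$ otherwise. It is less than $1$, and neither \eqref{A} nor $\rho$ is affected. For the upper bound we may thus assume
\begin{equation}\label{norm}
\rho=\frac{1-2d}{\max(1,-2\alpha)},\qquad d>0,\qquad d\ge\tfrac14\ \text{ if }\alpha\ge-\tfrac12 .
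\end{equation}

Set $Y_t=\frac12\gamma_0X_t+\sum_{0<k<t}\gamma_kX_{t-k}$, so that $S_t-S_{t-1}=2(X_tY_t-\E X_tY_t)$. We order the two factors by their memory:
\[
(U,V,p,q)=\begin{cases}(X,Y,\alpha,\alpha+2\beta),&\beta\ge0,\\ (Y,X,\alpha+2\beta,\alpha),&\beta<0.\end{cases}
\]
Then $p+q=2d$, $-1<p<\frac12$ and $0<q<\frac32$. If $q>1$, then $p=\alpha<0$. Put
\[
\ell=n^{1-2\rho},\qquad \Theta=n^{q-1}\one_{\{q>1\}} .
\]
We have $\ell\ge1$ and
\begin{equation}\label{key}
n^{2d-1/2}\le\sqrt\ell,\qquad n^{q-1}k^{1/2+\alpha}\le\sqrt\ell\quad\text{if }\alpha<0\text{ and }\ell\le k\le n .
\end{equation}
The first inequality is $\rho\le1-2d$. The second follows from the first if $\alpha\ge-\frac12$, and from the identity $n^{q-1}=\ell^{-\alpha}$ if $\alpha\le-\frac12$.

For sequences supported in $[1,4n]$, write $X(c)=\sum c_tX_t$, and similarly for $Y,U,V$. For real $\phi,\psi$, let $S(\psi)=\sum\psi_t(S_t-S_{t-1})$ and
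\[
\Gamma(\phi,\psi)=4\sum_{s,t}\phi_s\psi_tV_s\big(\E[U_sU_t]V_t+\E[U_sV_t]U_t\big).
\]
Let $T_I$ be the operator $h\mapsto\sum_{s\in I}\E[V_sh]U_s$ on the Gaussian space spanned by $X$.

\begin{proposition}[Second-chaos representation]\label{rep}
Let $\xi=(S(\psi_k))_k$ be a finite family, and let $\Psi$ be smooth and bounded with bounded gradient. Then
\[
\E[S(\phi)\Psi(\xi)]=\sum_k\E[\Gamma(\phi,\psi_k)\partial_k\Psi(\xi)],\qquad \E\Gamma(\phi,\psi)=\Cov(S(\phi),S(\psi)).
\]
For $c$ supported in $[1,4n]$ and intervals $I,J\subset[1,4n]$ of length at most $n$,
\begin{gather}
\Var\Gamma(\one_I,\one_J)\le64\big(\|T_I^*T_J\|_\HS^2+\|T_JT_I\|_\HS^2\big),\label{varG}\\
\E|U(c)|^2\lesssim\|c\|_{-p/2}^2,\qquad \E|V(c)|^2\lesssim\|c\|_{-q/2}^2,\label{dom}\\
\E|V(\one_Ie_\lambda)|^2\lesssim|I|z^{-q}+\Theta z^{-2},\qquad \Var S(\one_I)\lesssim|I|+\Theta|I|^{1+\alpha}.\label{inc}
\end{gather}
\end{proposition}

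\begin{proof}
The first identity is Gaussian integration by parts in $U_s$, and the second is Wick's formula. For jointly Gaussian centered variables, Wick's formula and the Cauchy--Schwarz inequality also give
\begin{equation}\label{dec}
\Var\sum_ja_jb_j\le2\,\E\Big(\sum_ja_j'b_j\Big)^2,
\end{equation}
where $(a_j')$ is an independent copy of $(a_j)$. This yields \eqref{varG}.

Let $\varphi$ and $\tilde g$ be the de la Vall\'ee Poussin means of $2\pi f$ and $g$ that have degree less than $8n$ and preserve the Fourier coefficients up to $4n$. Write $\tilde g=G+\overline G$, where $G$ contains the positive frequencies and half of the constant term. By Lemma~\ref{smooth}, $\varphi$ has order $\alpha$ and $G$ has order $\beta$. On $[1,4n]$, the covariance matrix of $X$ is the matrix of $\varphi$, and $Y(c)=X(P_+\overline Gc)$. Hence \eqref{dom} follows from Lemma~\ref{cut}(a).

The first bound in \eqref{inc} now follows from Lemma~\ref{ind}. By \eqref{dec} and \eqref{dom},
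\[
\Var S(\one_I)\lesssim\int x^{-p}\big(|I|z^{-q}+\Theta z^{-2}\big)\le|I|\int x^{-2d}+\Theta\int z^{-\alpha-2},
\]
which gives the second.
\end{proof}

We keep the notation $\varphi,\tilde g,G$. For $s,t\in[1,4n]$,
\begin{equation}\label{covs}
\begin{aligned}
\E[X_sX_t]&=(\varphi\delta_s)_t,&\E[X_sY_t]&=(GP_+\varphi\delta_s)_t,\\
\E[Y_sX_t]&=(\varphi P_+\overline G\delta_s)_t,\qquad&\E[Y_sY_t]&=(GP_+\varphi P_+\overline G\delta_s)_t .
\end{aligned}
\end{equation}

\subsection{Covariance control}\label{s:cov}
\begin{proposition}\label{cov}
Let $I\subset(n,4n]$ with $\ell\le|I|\le n$, and let $\psi$ be real and supported in $[1,4n]$. Then
\[
\big|\Cov(S(\one_I),S(\psi))-\sigma_0^2\langle\one_I,\psi\rangle\big|\lesssim\sqrt{\ell|I|}\,\|\psi\|_{1/2}.
\]
\end{proposition}

\begin{proof}
Take $\|\psi\|_{1/2}=1$, and let $M=P_+\overline G\psi+\psi GP_+$. By Wick's formula and \eqref{covs}, the covariance equals $4\sum_{s\in I}\langle M\varphi\delta_s,\varphi P_+\overline G\delta_s\rangle$. Substituting $P_+=1-P_-$, first on the right and then in $M$, gives
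\[
\Cov(S(\one_I),S(\psi))=\langle\Sigma\one_I,\psi\rangle-4\sum_{j=1}^3\sum_{s\in I}\mathfrak b_j(\delta_s,\delta_s),
\]
where $\Sigma=4\varphi*(\varphi|G|^2)+4(\varphi G)*(\varphi\overline G)$ and
\begin{gather*}
\mathfrak b_1(c,c')=\langle\varphi M\varphi c,P_-\overline Gc'\rangle,\qquad
\mathfrak b_2(c,c')=\langle\overline G\psi\varphi c,P_-\varphi\overline Gc'\rangle,\\
\mathfrak b_3(c,c')=\langle P_-\varphi c,\overline G\psi\varphi\overline Gc'\rangle .
\end{gather*}

We start with $\Sigma$. Since $G(-\lambda)=\overline{G(\lambda)}$, we have $\Sigma(0)=2\int\varphi^2\tilde g^2$, whereas $\sigma_0^2=2\int(2\pi fg)^2$. By Lemma~\ref{smooth}, the integrands differ by $\lesssim n^{-1}|\lambda|^{-2d-1}$ on $|\lambda|\ge2/n$. On the complement, each has integral $\lesssim n^{2d-1}$. Thus $|\Sigma(0)-\sigma_0^2|\lesssim n^{2d-1}$.

The two convolutions in $\Sigma(\nu)$ have factors of orders $(p,q)$ and $(d,d)$. By the mean value theorem, the region $|\lambda|>2x(\nu)$ contributes $\lesssim x(\nu)^{1-2d}$ to $\Sigma(\nu)-\Sigma(0)$. On the remaining region, the larger of $x(\lambda)$ and $x(\nu-\lambda)$ is comparable to $x(\nu)$, and we bound the integrals for $\Sigma(\nu)$ and $\Sigma(0)$ separately. We obtain
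\[
|\Sigma-\sigma_0^2|\lesssim x^{1-2d}+\Theta x^{-\alpha}\le z^{1-2d}+\Theta z^{-\alpha}.
\]
Since $|\widehat{\one_I}|\le C/z$ and $\int x^{-1}\lesssim1$, it follows from \eqref{key} that
\[
\|(\Sigma-\sigma_0^2)\one_I\|_{-1/2}\lesssim|I|^{2d}+\Theta|I|^{1+\alpha}\lesssim\sqrt{\ell|I|}.
\]

We turn to the boundary terms, with $c,c'$ supported in $(n/2,5n]$. Let $\tau=-\frac12-\min(\alpha,d)$. The numbers $\tau+\alpha$, $\tau+d$ and $\tau+\alpha+d$ all lie in $[-\frac12,\frac12]$. Lemma~\ref{cut}(a) therefore gives
\[
\|\varphi M\varphi c\|_{\tau+\alpha+d}+\|\overline G\psi\varphi c\|_{\tau+d}\lesssim\|c\|_\tau .
\]
Applying Lemma~\ref{cut}(c) to the other factor, we get
\[
|\mathfrak b_1(c,c')|+|\mathfrak b_2(c,c')|\lesssim n^{-1}\|c\|_\tau\|c'\|_{-\tau-2d-1}.
\]
Next let $\tau'=-\frac12-d+(-\beta)_+$. Both $\tau'+d$ and $\tau'+d+\beta$ lie in $[-\frac12,\frac12]$, so in the same way
\[
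|\mathfrak b_3(c,c')|\lesssim n^{-1}\|c'\|_{\tau'}\|c\|_{-\tau'-2d-1}.
\]
Here $\tau'\le0$: if $\beta<0$, then $\alpha>0$, so $d\ge\frac14$ by \eqref{norm} and $-\beta=\alpha-d<\frac12+d$. Also $\tau,\tau'\ge-\frac12-d$ and $\tau_+=(-\frac12-\alpha)_+$. By Lemma~\ref{diag}, each of the three sums is
\[
\lesssim|I|^{1/2}n^{2d-1/2}(n/|I|)^{(-1/2-\alpha)_+}.
\]
This is at most $\sqrt{\ell|I|}$, by the first inequality in \eqref{key} if $\alpha\ge-\frac12$ and by the second otherwise.
\end{proof}

\subsection{Contraction control}\label{s:con}
When $L\le n$ are powers of two, let $\Pa_L$ be the partition of $(0,4n]$ into intervals of length $L$.

\begin{proposition}\label{con}
If $I\subset(n,4n]$ and $\ell\le|I|\le L\le n$, then
\[
\sum_{J\in\Pa_L}\big(\|T_I^*T_J\|_\HS^2+\|T_JT_I\|_\HS^2\big)\lesssim\ell|I| .
\]
\end{proposition}

\begin{proof}
Let $c=\one_IV'$, where $V'$ is an independent copy of $V$. By \eqref{covs}, the two terms equal $\E V(\one_JK_1c)^2$ and $\E U(\one_JK_2c)^2$, where
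\[
(K_1,K_2)=\begin{cases}(\varphi,\ GP_+\varphi),&\beta\ge0,\\ (GP_+\varphi P_+\overline G,\ \varphi P_+\overline G),&\beta<0.\end{cases}
\]
Put $\bar q=\min(q,1)$. By \eqref{dom} and Lemma~\ref{cut}(b), the sum over $J$ is
\[
\lesssim\E\Big[n^{q-\bar q}\|K_1c\|_{-\bar q/2}^2+\|K_2c\|_{-p/2}^2+\one_{\{p<0\}}L^p\|K_2c\|_0^2\Big].
\]
For $\tau\in\{0,-p/2\}$, Lemma~\ref{cut}(c) gives $\|K_2c\|_\tau\lesssim\|c\|_{\tau-d}$. Indeed, $P_+$ is used at the index $\tau-\beta$ if $\beta\ge0$ and $\tau-\alpha$ if $\beta<0$, and this index lies in $[-1,0]$. Moreover $\|K_1c\|_{-\bar q/2}\lesssim\|c\|_{-\bar q/2-p}$. This is immediate if $\beta\ge0$, and follows from $\|GP_+K_2c\|_{-q/2}\lesssim\|K_2c\|_{-p/2}$ if $\beta<0$. Using \eqref{inc} to bound $\E|\widehat c|^2$, we are left with
\[
\int\Big(n^{q-\bar q}x^{-\bar q-2p}+\one_{\{p<0\}}L^px^{-2d}\Big)\big(|I|z^{-q}+\Theta z^{-2}\big).
\]
Note that $x\le z$, and that $L^p\le z^{-p}$ if $p<0$.

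If $q\le1$, the integral is at most $2|I|\int x^{-4d}\lesssim|I|n^{(4d-1)_+}\le\ell|I|$.

If $q>1$, the first factor is at most $2\Theta x^{-1}z^{-2\alpha}$. As $1/|I|\le z\le\pi+1$ and $|I|^{q-1}\le\Theta$, the integral is
\[
\lesssim\Theta\sup_z\big(|I|z^{-q-2\alpha}+\Theta z^{-2-2\alpha}\big)\lesssim\Theta|I|+\big(\Theta|I|^{1+\alpha}\big)^2 .
\]
Both terms are at most $\ell|I|$, by \eqref{key} with $k=\ell$ and $k=|I|$ respectively.
\end{proof}

\subsection*{Proof of Theorem~\ref{main}: upper bound}
It suffices to take $n$ a power of two and to find a coupling with
\begin{equation}\label{goal}
\E\max_{n\le m\le4n}|S_m-\sigma_0B_m|\lesssim\sqrt\ell .
\end{equation}
We use hypercontractivity in the following form: all $L^r$ norms, $1\le r<\infty$, are equivalent on polynomials of bounded degree in Gaussian variables \cite{NP}. Let $L_0$ be the least power of two not smaller than $\ell$, and put $\mathcal E(\phi,\psi)=\Gamma(\phi,\psi)-\sigma_0^2\langle\phi,\psi\rangle$.

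\emph{Step 1: intervals.} Let $H,L\in[L_0,n]$ be powers of two, and let $I\in\Pa_H$. Write $\sum'_J$ for the sum over those $J\in\Pa_L$ that lie in $(n,4n]$ or equal $(0,n]$. We claim that, if $I\subset(n,4n]$ or $I=(0,n]$,
\begin{equation}\label{row}
{\sum_J}'\ \E\,\mathcal E(\one_I,\one_J)^2\lesssim\frac{\ell H^2}{\min(H,L)}.
\end{equation}

Suppose that $I\subset(n,4n]$ and $H\le L$. Lemma~\ref{cut}(b) gives $\|\sum a_J\one_J\|_{1/2}^2\lesssim\sum a_J^2$. By duality, Proposition~\ref{cov} bounds the sum of the squared means. The sum of the variances is bounded by \eqref{varG} and Proposition~\ref{con}. If $H>L$, split $I$ into $H/L$ intervals of length $L$ and use the triangle inequality.

Now let $I=(0,n]$. It is enough to show that each term in \eqref{row} is $\lesssim\ell n$. For $J\subset(n,4n]$, the mean is covered by Proposition~\ref{cov} with $\psi=\one_I$. For $J=I$, apply that proposition with $k=1,2,4,\dots,n/2$ in place of $n$ to
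\[
\Var S_{2k}-\Var S_k=\Cov(S_{2k}-S_k,S_{2k}+S_k),
\]
and sum over $k$. For the variances, we use the Schatten norm $\|T\|_{\mathcal S_4}=\|T^*T\|_\HS^{1/2}$. Proposition~\ref{con} gives $\|T_J\|_{\mathcal S_4}^4\lesssim\ell n$ for $J\subset(n,4n]$. Applying it to the blocks $(k,2k]$ and summing gives the same bound for $T_{(0,n]}$. H\"older's inequality in \eqref{varG} completes the proof of \eqref{row}.

\emph{Step 2: Haar coefficients.} Consider the orthonormal family consisting of
\begin{itemize}
\item the four sequences $\one_J/\sqrt n$, $J\in\Pa_n$, said to have scale $n$;
\item for each power of two $L\in[L_0,n)$, the sequences $(\one_{J'}-\one_{J''})/\sqrt{2L}$, said to have scale $L$, where $J',J''$ are the halves of an interval of $\Pa_{2L}$ contained in $(n,4n]$.
\end{itemize}
If $h$ has scale $H$, then \eqref{row} and Bessel's inequality give
\[
\sum_{h'\text{ of scale }L}\E\,\mathcal E(h,h')^2\lesssim\frac{\ell H}{L\min(H,L)}.
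\]
Apply Lemma~\ref{couple} to $\xi_h=S(h)/\sigma_0$, with kernel $\Gamma/\sigma_0^2$ and with $w_h$ equal to the square root of the scale of $h$. We obtain independent standard Gaussian variables $N_h$ such that, for every fixed $r$,
\[
\|S(h)-\sigma_0N_h\|_{L^r}\lesssim\frac1H\sum_L\sqrt{\min(H,L)}\,\sqrt L\,\Big(\frac{\ell H}{L\min(H,L)}\Big)^{1/2}\lesssim\sqrt{\ell/H}.
\]

\emph{Step 3: the trajectory.} Choose a Brownian motion with $\sum_th_t(B_t-B_{t-1})=N_h$ for all $h$. Let $m\in[n,4n]$ be a multiple of $L_0$. Then $\one_{(0,m]}$ is a combination of $O(\log n)$ members of the family, and a member of scale $H$ has coefficient $O(\sqrt H)$. Hence $\|S_m-\sigma_0B_m\|_{L^r}\lesssim\sqrt\ell$. By \eqref{inc} and \eqref{key}, increments of $S$ and $B$ over at most $L_0$ steps have $L^r$ norm $\lesssim\sqrt\ell$. The bound thus holds for every $m\in[n,4n]$. Taking the maximum costs a factor $(4n)^{1/r}$, and $r$ is arbitrary. This proves \eqref{goal}.\qed

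\subsection*{Proof of Theorem~\ref{main}: lower bounds}
Let $\psi$ be $\one_{(0,n]}$, $\one_I$ or $\one_I\pm\one_J$, with disjoint $I,J\subset(n,2n]$. Then
\[
d_W\big(S(\psi),\mathcal N(0,\sigma_0^2\|\psi\|_0^2)\big)\le4\sqrt{2n}\,\D_n ,
\]
so Lemma~\ref{low} gives
\begin{equation}\label{test}
\D_n\ge c\,\frac{\|\psi\|_0}{\sqrt n}\min\Big\{1,\Big|\frac{\Var S(\psi)}{\sigma_0^2\|\psi\|_0^2}-1\Big|\Big\}.
\end{equation}

(i) The quadratic form $S_{n+1}-S_n$ has rank at most two. By Lemma~\ref{low}, its distance to $\mathcal N(0,\sigma_0^2)$ is bounded below. Thus $\D_n\ge cn^{-1/2}$.

(ii) Here \eqref{norm} holds without changing $\beta$, $q=\alpha+2\beta>1$, and $n^{q-1}=\ell^{-\alpha}$. Let $\Phi$ be the Fej\'er kernel of degree $n-1$, and let $G_0=\frac12\gamma_0+\sum_{0<k<n}\gamma_ke^{\ii k\lambda}$. Then $\Var Y_n=2\pi\int f|G_0|^2$. By \eqref{B} and the Cauchy--Schwarz inequality,
\[
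n^{2\beta}\lesssim\Big(\int g\Phi\Big)^2=4\Big(\int\Phi\operatorname{Re}G_0\Big)^2\le C\Var Y_n\int\frac{\Phi^2}f\lesssim n^{1-\alpha}\Var Y_n .
\]
Take $I=(n,n+k]$ with $k=\lfloor\ell n^{-\varepsilon}\rfloor$ and $\varepsilon>0$ small. Up to a constant,
\[
\tfrac12S(\one_I)=X(\one_I)Y_n+R,\qquad R=\sum_{t\in I}X_t(Y_t-Y_n).
\]
Condition \eqref{B} gives $\Var X(\one_I)\gtrsim k^{1+\alpha}$, so
\[
\Var\big(X(\one_I)Y_n\big)\ge\Var X(\one_I)\Var Y_n\gtrsim k^{1+\alpha}n^{q-1}\ge kn^{\varepsilon/2}.
\]
On the other hand, \eqref{dom} gives $\E(Y_s-Y_t)^2\lesssim|s-t|^{q-1}$. By \eqref{dec}, \eqref{dom} and \eqref{diff} below,
\[
\Var R\lesssim\E\|\one_I(Y-Y_n)\|_{-\alpha/2}^2\lesssim n^\alpha k^q+k\sum_{j\le k}j^{2d-2}+k^{q-1}\sum_{j\le k}j^\alpha\lesssim k .
\]
The last two terms come from pairs with two points and one point in $I$ respectively. Hence $\Var S(\one_I)/k\to\infty$, and \eqref{test} gives $\D_n\ge c\sqrt{k/n}\ge c'n^{-\rho-\varepsilon/2}$.

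(iii) Here $d>\frac14$ and $\rho=1-2d$. The pair satisfies \eqref{A} and \eqref{B}, because
\[
\operatorname{Re}(1-e^{\ii\lambda})^{-a}=\big(2\sin\tfrac{|\lambda|}2\big)^{-a}\cos\tfrac{a(\pi-|\lambda|)}2 .
\]
Write $(1-y)^{-a}=\sum_j\pi_j(a)y^j$, so that $j^{1-a}\pi_j(a)\to1/\Gamma(a)$. In this part $\Gamma(\cdot)$ is Euler's function. We have $\gamma_0=2$ and $\gamma_k=\pi_k(\beta)$ for $k\ge1$.

If $\alpha=0$, then $X$ is white noise of variance $2$, and
\[
n\sigma_0^2-\Var S_n=8\sum_k\min(|k|,n)\gamma_k^2\ge cn^{2d}.
\]
So \eqref{test} applies with $\psi=\one_{(0,n]}$.

Let $\alpha\ne0$, and let $\Pi_a$ be the lower triangular matrix $(\pi_{s-t}(a))_{s,t\ge1}$. Then $\Pi_a\Pi_b=\Pi_{a+b}$, $Y=\Pi_\beta X$, and $X$ has covariance $\Pi_\alpha+\Pi_\alpha^\top$. For $s<t$, put $k_{a,b}=(\Pi_a\Pi_b^\top)_{st}$. Since $k_{a,0}=0$, Wick's formula gives
\begin{equation}\label{expl}
\tfrac14\Cov(S(\delta_s),S(\delta_t))=k_{0,\alpha}(k_{d,\beta}+k_{\beta,d})+k_{\beta,\alpha}(k_{0,d}+k_{\alpha,\beta}).
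\end{equation}
Summation by parts yields
\[
k_{a,b}=\pi_{s-1}(a+1)\pi_{t-1}(b)-\sum_{u=2}^s\pi_{s-u}(a+1)\pi_{t-u+1}(b-1).
\]
Let $t\to\infty$ with $y=s/t$ in a compact subset of $(0,1)$. For $|a|,|b|<1$, Riemann sums give $k_{a,b}=t^{a+b-1}(y^aH_{a,b}(y)+o(1))$ uniformly, where
\[
H_{a,b}(y)=\frac1{\Gamma(1+a)\Gamma(b)}\Big(1+(1-b)y\int_0^1(1-v)^a(1-yv)^{b-2}\dd v\Big).
\]
Thus \eqref{expl} equals $t^{2d-2}\big(y^\beta H_1(y)+y^dH_2(y)+o(1)\big)$, with $H_1,H_2$ analytic in the unit disc and
\[
H_1(0)=\frac2{\Gamma(\alpha)\Gamma(d)\Gamma(1+\beta)}\ne0 .
\]
Since $d-\beta=\alpha$ is not an integer, $y^\beta H_1+y^dH_2$ does not vanish identically on $(0,1)$. By analyticity it is nonzero at some point of $(\frac12,1)$. There are therefore disjoint intervals $I,J\subset(n,2n]$, of lengths comparable to $n$, with $|\Cov(S(\one_I),S(\one_J))|\ge cn^{2d}$. One of the choices $\psi=\one_I\pm\one_J$ in \eqref{test} gives $\D_n\ge cn^{2d-1}$.\qed

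\subsection*{Proof of Corollary~\ref{as}}
We do not impose \eqref{norm} here, but increase $\beta$ if necessary so that $d\ge0$. The first step is a Bartlett-type reduction to white noise, as in \cite{BGK}. Write $X=u\epsilon$, where $u=\sqrt{2\pi f}$ and the $\epsilon_t$ are independent standard Gaussian variables. Let $S^0_n$ be the analogue of $S_n$ for the sequence $\epsilon$ and the weight $b=u^2g$. We claim that $\Var(S_n-S_n^0)\lesssim n^{2d}$, that is,
\begin{equation}\label{bart}
\|uP\tilde gPu-PbP\|_\HS^2\lesssim n^{2d},\qquad P=\one_{[1,n]}.
\end{equation}

The function $u$ satisfies \eqref{A} with exponent $\alpha/2$. Let $\tilde u$ be its de la Vall\'ee Poussin mean, and let $\alpha'=\alpha+2\beta\in(-1,\frac32)$. For $v\in\{u,\tilde u\}$, Lemma~\ref{cut}(a) gives $\|vP\tilde gc\|_0\lesssim\|c\|_{-\alpha'/2}$; for $v=u$ we use $Pu^2P=P\varphi P$. By Lemmas~\ref{smooth} and~\ref{ind},
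\begin{gather*}
\|vP\tilde gP(u-\tilde u)\|_\HS^2=\int(u-\tilde u)^2\|vP\tilde gPe_\lambda\|_0^2\lesssim n\int(u-\tilde u)^2x^{-\alpha'}\lesssim n^{2d},\\
\|P(b-\tilde u^2\tilde g)P\|_\HS^2\le n\int(b-\tilde u^2\tilde g)^2\lesssim n^{2d}.
\end{gather*}
It remains to treat $\tilde uP\tilde gP\tilde u-P\tilde u^2\tilde gP=[\tilde u,P]\tilde gP\tilde u+P\tilde u\tilde g[P,\tilde u]$. In frequency, $[P,\tilde u]$ has a kernel bounded by $C|\tilde u(\lambda)-\tilde u(\omega)|/|\lambda-\omega|$. With $y=x(\omega)$, the squared Hilbert--Schmidt norm of each of the two terms is therefore
\[
\lesssim\iint x^{-\alpha'}\frac{x^{-\alpha}+y^{-\alpha}}{(x+y)^2}\lesssim\int x^{-2d-1}\lesssim n^{2d}.
\]
This proves \eqref{bart}. By hypercontractivity and the Borel--Cantelli lemma, $S_n-S_n^0=O(n^{d+\eta})$ almost surely.

For $n=2^j$ and $n\le m\le2n$, let $W^j_m$ be the part of $S^0_m$ with both indices in $(n,m]$. The Fourier coefficients of $b$ satisfy $b_k=O(k^{d-1+\eta})$, so
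\[
\Var(S^0_m-S^0_n-W^j_m)\le4\sum_{1\le k\le2n}kb_k^2\lesssim n^{2d}.
\]
Theorem~\ref{main} applies to $S^0$ with exponents $(0,d)$, for which $\frac12-\rho\le d$, and with the same $\sigma_0$. Together with hypercontractivity, it couples $W^j$ with $\sigma_0$ times a Brownian motion started from $0$ at time $n$, with a maximal error $\Delta_j$ such that $\E\Delta_j\lesssim n^d$. The vectors $W^j$ are independent. We can thus realize these couplings independently and concatenate the Brownian pieces. Since $\sum_j2^{-j(d+\eta)}\Delta_j$ has finite mean for every $\eta>0$, the corollary follows.\qed

\section{Technical lemmas}
\begin{lemma}[Weighted coupling]\label{couple}
Let $\xi$ be a finite random vector and $\Gamma$ a random matrix, with moments of all orders. Assume that $\E[\xi_i\Psi(\xi)]=\sum_k\E[\Gamma_{ik}\partial_k\Psi(\xi)]$ for all smooth bounded $\Psi$ with bounded gradient. For any weights $w_k>0$, there is a coupling of $\xi$ with a standard Gaussian vector $N$ such that, for all $i$ and $r\ge2$,
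\[
\|\xi_i-N_i\|_{L^r}\le\frac{C_r}{w_i^2}\int_0^{w_i}\Big\|\Big(\sum_{k:\,w_k>t}w_k^2(\Gamma_{ik}-\delta_{ik})^2\Big)^{1/2}\Big\|_{L^r}\dd t .
\]
The constant depends only on $r$.
\end{lemma}

\begin{proof}
Let $Z$ be a standard Gaussian vector independent of $(\xi,\Gamma)$. For $0\le t\le\max_kw_k$, put
\[
\theta_k(t)=\tfrac\pi2\min(1,t/w_k),\qquad \zeta_k(t)=\xi_k\cos\theta_k+Z_k\sin\theta_k .
\]
The laws $\mu_t$ of $\zeta(t)$ solve $\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0$, where $v_t(\zeta(t))=\E[\dot\zeta(t)\mid\zeta(t)]$. We use the superposition principle \cite[Theorem 8.2.1]{AGS}: a weakly continuous solution of this equation with $\iint|v_t|^2\dd\mu_t\dd t<\infty$ is the family of marginals of a random absolutely continuous curve $y$ with $\dot y(t)=v_t(y(t))$ for almost every $t$. The endpoints of this curve give a coupling with
\[
\|\xi_i-N_i\|_{L^r}\le\int_0^{w_i}\|v_{t,i}(\zeta(t))\|_{L^r}\dd t .
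\]
For $t>0$, the assumption and Gaussian integration by parts in $Z$ give
\[
\E[\xi_i\Psi(\zeta)]=\sum_k\cos\theta_k\,\E[\Gamma_{ik}\partial_k\Psi(\zeta)]=\sum_k\cot\theta_k\,\E[\Gamma_{ik}Z_k\Psi(\zeta)].
\]
Consequently
\[
v_{t,i}(\zeta)=-\dot\theta_i\sin\theta_i\ \E\Big[\sum_k(\Gamma_{ik}-\delta_{ik})Z_k\cot\theta_k\,\Big|\,\zeta\Big].
\]
The coefficient $\dot\theta_i\sin\theta_i\cot\theta_k$ vanishes for $t>\min(w_i,w_k)$. For smaller $t$ it is at most $\dot\theta_i\theta_i/\theta_k=\frac\pi2w_k/w_i^2$. Apply Jensen's inequality, and note that the sum is Gaussian given $\Gamma$.
\end{proof}

\begin{lemma}[Smoothing]\label{smooth}
Let $|\mu|<1$. Suppose that $|a|+|\lambda a'|\lesssim|\lambda|^{-\mu}$ for $|\lambda|\ge1/n$ and that $\int_{|\lambda|\le1/n}|a|\lesssim n^{\mu-1}$. Let $K$ be a Fej\'er kernel of degree comparable to $n$, or the de la Vall\'ee Poussin kernel used above. Then $a*K$ has order $\mu$, and
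\[
|a*K-a|\lesssim n^{-1}|\lambda|^{-\mu-1}\qquad\text{for }|\lambda|\ge2/n .
\]
Moreover, $G$ has order $\beta$.
\end{lemma}

\begin{proof}
We have $\int K=1$ and $|K|+|K'|/n\le Ck$, where $k(\omega)=n(1+n|\omega|)^{-2}$. For $|\lambda|\le2/n$, it suffices to note that $|a|*k\lesssim n^\mu$. For $|\lambda|\ge2/n$, both $|a*K-a|$ and $|a*K'|/n$ are at most
\[
C\int_{-\pi}^\pi|a(\lambda-\omega)-a(\lambda)|k(\omega)\dd\omega .
\]
Use the bound on $a'$ for $|\omega|\le|\lambda|/2$, and $k(\omega)\le Cn^{-1}(|\lambda|+|\lambda-\omega|)^{-2}$ elsewhere. Each part is $\lesssim n^{-1}|\lambda|^{-\mu-1}$.

Next, $G=\tilde g*D$ with $D=\frac12+\sum_{j=1}^{8n}e^{\ii j\lambda}$. We have $|D|\le C/x$, and $x^{-1}*x^{-\nu}\lesssim x^{-\nu}$ for $0\le\nu\le1$. If $\beta<0$, this bounds $G'=\tilde g'*D$, and we integrate from $G(0)=\tilde g(0)/2$. If $\beta\ge0$, it gives $|G|\lesssim x^{-\beta}$. It also gives $|\lambda G'|\lesssim x^{-\beta}$, since $(1-e^{\ii\lambda})G'$ and $((1-e^{\ii\lambda})\tilde g')*D$ differ by a bounded constant. For $|\lambda|\le1/n$, Bernstein's inequality gives $|G'|\lesssim n^{1+\beta}$.
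\end{proof}

\begin{lemma}[Cutoffs]\label{cut}
Let $|\tau|\le\frac12$.
\begin{enumerate}
\item[(a)] $\|\psi c\|_\tau\lesssim\|\psi\|_{1/2}\|c\|_\tau$, and $\|\one_Jc\|_\tau\lesssim\|c\|_\tau$ for every interval or half-line $J$.
\item[(b)] With sums over $J\in\Pa_L$,
\[
\Big\|\sum a_J\one_J\Big\|_{1/2}^2\lesssim\sum|a_J|^2,\qquad
\sum\|\one_Jc\|_\tau^2\lesssim\|c\|_\tau^2+\one_{\{\tau>0\}}L^{-2\tau}\|c\|_0^2 .
\]
\item[(c)] If $a$ has order $\mu\in(-1,1)$ and $c$ is supported in $(n/2,\infty)$, then
\[
\|P_-ac\|_\tau\lesssim n^{-1}\|c\|_{\tau-\mu-1},\qquad
\|P_+ac\|_{\tau'}\lesssim\|c\|_{\tau'-\mu}\quad(-\tfrac32\le\tau'\le\tfrac12).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By Parseval's identity, for $0<\tau\le\frac12$,
\begin{equation}\label{diff}
\|c\|_\tau^2\asymp n^{-2\tau}\|c\|_0^2+\sum_{s\ne t}\frac{|c_s-c_t|^2}{|s-t|^{1+2\tau}},
\end{equation}
and the sum may be restricted to $|s-t|\le n$. Let $[c]_J^2$ be the part of the sum with $s,t\in J$, for $\tau=\frac12$. The pairs with $|s-t|\le n$ that straddle an endpoint of $J$ have total weight $O(\log n)$. Hence
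\begin{equation}\label{one}
\|\one_Jc\|_{1/2}^2\lesssim n^{-1}\|\one_Jc\|_0^2+[c]_J^2+\sup_J|c|^2 .
\end{equation}

(a) By the Cauchy--Schwarz inequality, $\sup|c|\le\int|\widehat c|\lesssim\|c\|_{1/2}$. For $\tau=\frac12$, the first claim then follows from the subadditivity of $x^{1/2}$ and Young's inequality, and the second from \eqref{one}. Duality gives $\tau=-\frac12$, and interpolation between weighted $L^2$ spaces gives the rest.

(b) For disjointly supported sequences, \eqref{diff} gives $\|\sum v_J\|_{1/2}^2\le C\sum\|v_J\|_{1/2}^2$. With \eqref{one}, this proves the first claim. With (a), it gives $\|\sum\one_Jc_J\|_{1/2}^2\lesssim\sum\|c_J\|_{1/2}^2$, which is dual to the second claim for $\tau=-\frac12$.

The means of $c$ over a dyadic subinterval of $J$ and over one of its halves differ by at most $C[c]_J$. Telescoping gives $\sup_J|c|^2\lesssim L^{-1}\|\one_Jc\|_0^2+[c]_J^2$. By \eqref{one}, $\sum\|\one_Jc\|_{1/2}^2\lesssim\int(x+1/L)|\widehat c|^2$. Now interpolate each endpoint with the trivial case $\tau=0$.

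(c) Let $K$ be a Fej\'er kernel of degree $\lfloor n/2\rfloor$. Then $P_-(a*K)c=0$, and $|a-a*K|\lesssim n^{-1}x^{-\mu-1}$ by Lemma~\ref{smooth}. The first claim follows from (a), and so does the second if $\tau'\ge-\frac12$. For smaller $\tau'$, write $P_+=1-P_-$ and use
\[
\|P_-ac\|_{\tau'}\le n^{-\tau'-1/2}\|P_-ac\|_{-1/2}\lesssim n^{-\tau'-3/2}\|c\|_{-\mu-3/2}\le\|c\|_{\tau'-\mu}.\qedhere
\]
\end{proof}

\begin{lemma}[Dirichlet bound]\label{ind}
For $|I|\le n$ and fixed $\tau\le\frac12$,
\[
\|\one_Ie_\lambda\|_\tau^2\lesssim|I|z^{2\tau}+\one_{\{\tau<-1/2\}}n^{-2\tau-1}z^{-2}.
\]
\end{lemma}

\begin{proof}
The left side is at most $C\int_{-\pi}^\pi x(\omega)^{2\tau}z(\omega+\lambda)^{-2}\dd\omega$. For $\tau>0$, use $x(\omega)^{2\tau}\le z(\lambda)^{2\tau}+z(\omega+\lambda)^{2\tau}$. For $\tau\le0$, the region $x(\omega)\ge z(\lambda)/2$ contributes $O(|I|z^{2\tau})$. On its complement $z(\omega+\lambda)\ge z(\lambda)/2$, and the integral of $x^{2\tau}$ is $\lesssim z^{2\tau+1}$ if $\tau\ge-\frac12$ and $\lesssim n^{-2\tau-1}$ otherwise. Conclude with $1/z\le|I|$.
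\end{proof}

\begin{lemma}[Diagonal sums]\label{diag}
Let $d\ge0$ and $-\frac12-2d\le\tau\le\frac12$. Let $\mathfrak b$ be a sesquilinear form on sequences supported in $(n/2,5n]$ such that
\[
|\mathfrak b(c,c')|\lesssim n^{-1}\|c\|_\tau\|c'\|_{-\tau-2d-1},
\]
or such that this holds with $c,c'$ exchanged on the right. If $I\subset(n,4n]$ and $|I|\le n$, then
\[
\Big|\sum_{s\in I}\mathfrak b(\delta_s,\delta_s)\Big|\lesssim|I|^{1/2}n^{2d-1/2}(n/|I|)^{\tau_+}.
\]
\end{lemma}

\begin{proof}
By symmetry we treat the first case. Let $\chi_t=\chi_0(t/n)$, where $\chi_0$ is smooth, supported in $(\frac12,5)$ and equal to $1$ on $[1,4]$. Since $|\widehat\chi(\omega)|\le C_jn(1+n|\omega|)^{-j}$ for all $j$, we have $\|\chi e_\lambda\|_\nu\le C_\nu\sqrt n\,x^\nu$ for every real $\nu$. By orthogonality the sum equals $\int\mathfrak b(\one_Ie_\lambda,\chi e_\lambda)$, so its modulus is
\[
\lesssim n^{-1/2}\int x^{-\tau-2d-1}\|\one_Ie_\lambda\|_\tau .
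\]
By Lemma~\ref{ind} and $x\le z\le xn/|I|$, the norm is $\lesssim|I|^{1/2}x^\tau(n/|I|)^{\tau_+}$ if $\tau\ge-\frac12$. Otherwise it is $\lesssim n^{-\tau-1/2}|I|^{1/2}x^{-1/2}$. In both cases we finish with $\int x^{-1-\nu}\lesssim n^\nu$ for $\nu\ge0$.
\end{proof}

\begin{lemma}[Distance to the Gaussian law]\label{low}
Let $Q=\sum_ja_j(Z_j^2-1)$ be a finite sum with independent standard Gaussian $Z_j$. There is an absolute constant $c>0$ such that
\[
d_W(Q,\mathcal N(0,1))\ge c\min\Big\{1,\ |\Var Q-1|+\sum_ja_j^4\Big\}.
\]
\end{lemma}

\begin{proof}
Let $y_j=4a_j^2$ and $\Lambda(t)=-4\log|\E e^{\ii tQ}|=\sum_j\log(1+t^2y_j)$. If the distance $\delta$ is small, then $\Lambda(1)=2+O(\delta)$ and $\Lambda(\sqrt2)=4+O(\delta)$. So the $y_j$ are bounded, and
\[
\sum_j\log\Big(1+\frac{y_j^2}{1+2y_j}\Big)=2\Lambda(1)-\Lambda(\sqrt2)=O(\delta).
\]
Hence $\sum y_j^2=O(\delta)$, and $2\Var Q=\sum y_j=\Lambda(1)+O(\delta)=2+O(\delta)$.
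\end{proof}

\begin{thebibliography}{99}
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, 2008.
\bibitem{BGT} S. Bai, M. S. Ginovyan and M. S. Taqqu, \emph{Functional limit theorems for Toeplitz quadratic functionals of continuous time Gaussian stationary processes}, Statist. Probab. Lett. 104 (2015), 58--67.
\bibitem{BBE} S. Ben Hariz, D.-Q. Bui and Y. Esstafa, \emph{Quantitative central limit theorem for an integrated periodogram via the fourth moment theorem}, arXiv:2604.00642.
\bibitem{BLW} I. Berkes, W. Liu and W. B. Wu, \emph{Koml\'os--Major--Tusn\'ady approximation under dependence}, Ann. Probab. 42 (2014), 794--817.
\bibitem{BGK} R. J. Bhansali, L. Giraitis and P. S. Kokoszka, \emph{Approximations and limit theory for quadratic forms of linear processes}, Stochastic Process. Appl. 117 (2007), 71--95.
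\bibitem{BK} S. Bonnerjee and S. Karmakar, \emph{Strong approximations for dependent random fields}, arXiv:2610.38202.
\bibitem{Ch} S. Chatterjee, \emph{A new approach to strong embeddings}, Probab. Theory Related Fields 152 (2012), 231--264.
\bibitem{FT} R. Fox and M. S. Taqqu, \emph{Central limit theorems for quadratic forms in random variables having long-range dependence}, Probab. Theory Related Fields 74 (1987), 213--240.
\bibitem{GS} L. Giraitis and D. Surgailis, \emph{A central limit theorem for quadratic forms in strongly dependent linear variables and its application to asymptotical normality of Whittle's estimate}, Probab. Theory Related Fields 86 (1990), 87--104.
\bibitem{GT} L. Giraitis and M. S. Taqqu, \emph{Functional non-central and central limit theorems for bivariate Appell polynomials}, J. Theoret. Probab. 14 (2001), 393--426.
\bibitem{HS} L. Horv\'ath and Q.-M. Shao, \emph{Limit theorems for quadratic forms with applications to Whittle's estimate}, Ann. Appl. Probab. 9 (1999), 146--187.
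\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, \emph{An approximation of partial sums of independent RV's, and the sample DF. I}, Z. Wahrsch. Verw. Gebiete 32 (1975), 111--131.
\bibitem{LNP} M. Ledoux, I. Nourdin and G. Peccati, \emph{Stein's method, logarithmic Sobolev and transport inequalities}, Geom. Funct. Anal. 25 (2015), 256--306.
\bibitem{NP} I. Nourdin and G. Peccati, \emph{Normal approximations with Malliavin calculus}, Cambridge University Press, 2012.
\bibitem{Sharp} \emph{Sharp dependence conditions for Koml\'os--Major--Tusn\'ady approximation of stationary processes}, arXiv:2612.25775.
\bibitem{YA} H. Ye and M. Austern, \emph{Computable bounds for strong approximations with applications}, arXiv:2508.03833.
\end{thebibliography}

\end{document}
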